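# Constructing State Variables from Mailing Histories: The Decay Rate Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic catalog mailing models summarize past mailings by exponentially decaying stock variables. We ask how the decay rates affect the value that a fitted Markov model assigns to a mailing. Throughout, the model is fitted to unlimited steady state data from a randomized policy, and this value is averaged over a customer segment.

The answer involves the firm's discount factor. With one segment, the fitted value is correct for every hidden customer model if and only if the state determines the mailing stock that decays at the discount factor. A corresponding statement holds for several segments.

We then compute the error caused by other rates, for one segment, customers with fading memory, and a state made of slowly decaying mailing stocks. Up to a controlled remainder, the future effect of a mailing is multiplied by an explicit factor that does not depend on the customer. When the firm's horizon is much longer than the lifetime of the stocks, but much shorter than its square, an odd number of stocks counts this effect twice and an even number misses it entirely.

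Finally, with one segment, the number of states needed for a fixed worst case relative accuracy is of the order of the square root of the horizon.

# Chapter 1. Introduction

## 1.1 Objectives and Results

Sun (2003) [11] builds a dynamic programming model of catalog mailing directly from data. Past mailings enter the state through *mailing stocks*

$$m^\eta_t=\sum_{j\ge1}\eta^j a_{t-j},$$

where $a_t\in\{0,1\}$ records a mailing and $\eta\in(0,1)$ is a decay rate. The thesis uses two such stocks, with rates selected in a preliminary data analysis. It also shows that a model fitted on aggregated states suffers from an endogeneity problem: a poor policy can generate data that confirm it.

This paper connects the two subjects. Which decay rates make the fitted model value a mailing correctly, and what do other rates do?

Let $\alpha$ be the discount factor and $H=1/(1-\alpha)$ the horizon. Let $C$ be the *carryover*, the average discounted effect of a mailing on later rewards. Let $\tilde C$ be the carryover in a Markov model fitted to unlimited steady state data from a randomized policy. We address three issues.

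1. *Decay at the discount factor.* With one segment, $\tilde C=C$ for all customer models exactly when the state determines $m^\alpha_t$. The rate at which customers actually forget plays no role. With several segments, the same holds for one centered stock per segment (Theorem 2).

2. *Other decay rates.* Suppose there is one segment and the state consists of stocks with distinct rates $\eta_1,\dots,\eta_d$, where $\theta=\sum_i\log(1/\eta_i)\le1$. For a customer with fading memory, as defined in Section 3.3,
$$\tilde C=\Big(1-\prod_{i=1}^d\frac{\eta_i(\eta_i-\alpha)}{1-\alpha\eta_i}\Big)\,C+O\big(\theta\sqrt H\big)$$
(Theorem 8). For a fixed number of stocks with comparable lifetimes and $\theta^{-1}\ll H\ll\theta^{-2}$, the factor tends to $1-(-1)^d$. Thus a nested sequence of state spaces reports approximately $2C,\,0,\,2C,\,0,\dots$, even without sampling error.

3. *The number of states.* With one segment, $\Theta(\sqrt H)$ states are necessary and sufficient to keep the error below a fixed fraction of the largest possible carryover (Theorem 13). A window of recent mailings needs $2^{\Omega(H)}$ states.

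The second result is the main one. The fitted model is a lookup table, so it can use arbitrary functions of the stocks. The law of a stock is a Bernoulli convolution, for which we cannot assume a density. We use an entropy bound to show that the table is nevertheless almost linear.

## 1.2 Structure of the Paper

Chapter 2 reviews the literature and sets up the model. Chapter 3 gives an example and proves the first two results. Chapter 4 treats the number of states, and Chapter 5 concludes. Appendix A contains a least squares computation.

# Chapter 2. Stock Variables and the Fitted Model

## 2.1 Literature review

### 2.1.1 Marketing and distributed lags

In Nerlove and Arrow (1962) [8], the decay rate of an advertising stock describes the depreciation of goodwill. Bultez and Naert (1979) [2] study the cost of misspecifying the lag structure. Sims (1972) [10] explains why a good least squares fit need not control the sum of the lag coefficients.

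Least squares approximation by prescribed exponentials is classical. The best approximation interpolates the generating function at the decay rates, and its residual contains a Blaschke product (Walsh [15], Chapter IX). This is the source of the factor in Theorem 8. What we add is that the factor also governs an unrestricted Markov model fitted to a nonlinear customer.

### 2.1.2 Reinforcement learning

The centered stock with rate $\alpha$ is the eligibility trace with which Baxter and Bartlett (2001) [1] estimate policy gradients under partial observation. Yu (2005) [16] estimates these gradients with a temporal difference critic. Her error bound has a term due to hidden information, which vanishes as the critic approaches the use of full returns. The fitted model of [11] is at the other extreme, since it uses only one-step transitions. Theorem 2 identifies the states for which its gradient has no such error.

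The backward equation in Lemma 1 is of the kind used by Morimura et al. (2010) [7] and van Hasselt et al. (2021) [14]. Its role parallels the duality between weights and value functions in off-policy evaluation (Uehara, Huang and Jiang 2020 [13]). We claim no novelty for this device.

Kara and Yüksel (2023) [6] and Cayci, He and Srikant (2024) [3] analyze finite windows, with errors controlled by filter stability. Eberhard, Muehlebach and Vernade (2025) [4] use exponential traces as the state and compare their sample complexity with that of windows. That is the closest work on the choice of state. To our knowledge, the bias formula and the state count below have not appeared before.

## 2.2 Overview of model and notations

A *customer model* has a finite true state space $S$, transition matrices $P_0,P_1$, and reward vectors $g_0,g_1$ with entries in $[0,1]$. Action 1 is to mail. Periods have equal length, and $0<\alpha<1$.

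The set $S$ is divided into $n$ segments. A policy $\lambda\in[\varepsilon,1-\varepsilon]^n$ mails with probability $\lambda_c$ in segment $c$, where $\varepsilon\in(0,1/4)$ is fixed. We assume that the resulting chain is irreducible, with steady state distribution $p_\lambda$. Let $(s_t,a_t)_{t\in\mathbb Z}$ be the stationary process, $c_t$ the segment, and $r_t=g_{a_t}(s_t)$ the reward.

A *state variable* $x_t$ is a fixed measurable function of $(s_t,a_{t-1},s_{t-1},\dots)$ from which $c_t$ can be recovered. It *determines* $y_t$ if $y_t$ is almost surely a function of $x_t$. The fitted profit-to-go is the unique bounded solution of

$$\bar J(x_0,a_0)=E\big[r_0+\alpha\bar J(x_1,a_1)\mid x_0,a_0\big].\tag{2.1}$$

The right side is a contraction, which gives existence and uniqueness. For finitely many states this is the evaluation in equations (3.7) and (3.8) of [11].

The fitted advantage of mailing in segment $c$ is

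$$\tilde\Delta_c=E\big[\mathbf 1\{c_0=c\}\,(\bar J(x_0,1)-\bar J(x_0,0))\big].$$

The true advantage $\Delta_c$ is the same quantity for $x_t=s_t$. We call $\lambda$ *self-enforcing* if $\tilde\Delta_c\le0$ whenever $\lambda_c<1-\varepsilon$, and $\tilde\Delta_c\ge0$ whenever $\lambda_c>\varepsilon$. For $x_t=c_t$ this is the equilibrium-optimality condition of [11], with a floor on exploration. A richer $x_t$ is used here to evaluate mailings, while the policy remains one rate per segment.

Fix a segment $c$ and define

$$\xi_t=\mathbf 1\{c_t=c\}\frac{a_t-\lambda_c}{\lambda_c(1-\lambda_c)},\qquad z_t=\sum_{j\ge1}\alpha^j\xi_{t-j}.$$

Then $\tilde\Delta_c=E[\xi_0\bar J(x_0,a_0)]$. By stationarity,

$$\Delta_c=E\Big[\xi_0\sum_{j\ge0}\alpha^jr_j\Big]=E[\xi_0r_0]+E[z_0r_0].$$

The first term is the immediate effect of a mailing. The true and fitted carryovers are

$$C=E[z_0r_0],\qquad \tilde C=\tilde\Delta_c-E[\xi_0r_0].$$

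With one segment the actions are independent, and $z_t$ is an affine function of $m^\alpha_t$.

We write $\|\cdot\|_p$ for the $L^p$ norm. From here on, constants in $O(\cdot)$ depend only on $\varepsilon$.

# Chapter 3. Effects of the Decay Rates

## 3.1 A Toy Example

There is one segment. A customer brings one dollar if she received a catalog in either of the last two periods, and a catalog costs one dollar. Apart from a rescaling to $[0,1]$,

$$r_t=\max(a_{t-1},a_{t-2})-a_t.$$

The steady state profit is $\lambda(1-\lambda)$, and the best mailing rate is $1/2$. The immediate effect is $-1$, and $C=(\alpha+\alpha^2)(1-\lambda)$.

Take $\alpha=1-h^{3/2}$ and $\eta_i=e^{-ih}$, and let $h\to0$. The results of this chapter give the following limits.

| State | Fitted advantage | Rate it points to | Profit |
|---|---|---|---|
| no stock | $-1$ | $\varepsilon$ | $\varepsilon(1-\varepsilon)$ |
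| $m^{\eta_1}$ | $3-4\lambda$ | $3/4$ | $3/16$ |
| $m^{\eta_1},m^{\eta_2}$ | $-1$ | $\varepsilon$ | $\varepsilon(1-\varepsilon)$ |
| $m^{\eta_1},m^{\eta_2},m^{\eta_3}$ | $3-4\lambda$ | $3/4$ | $3/16$ |
| any state containing $m^\alpha$ | $1-2\lambda$ | $1/2$ | $1/4$ |

With one stock the firm mails too often. After adding a second, it concludes that catalogs have no benefit.

## 3.2 Decay at the Discount Factor

The variable $z_t$ satisfies $z_1=\alpha(z_0+\xi_0)$. Let $\tilde z_t=\tilde z(x_t)$ be the unique bounded solution of the contraction equation

$$\tilde z_1=\alpha E[\tilde z_0+\xi_0\mid x_1].\tag{3.1}$$

Taking expectations shows that $E\tilde z_0=0$.

**Lemma 1** *$\tilde C=E[\tilde z_0r_0]$.*

**Proof.** Write $\bar J_t=\bar J(x_t,a_t)$. Multiply (2.1) by $\xi_0+\tilde z_0$, which is a function of $(x_0,a_0)$, and take expectations:

$$\tilde\Delta_c+E[\tilde z_0\bar J_0]=E[(\xi_0+\tilde z_0)r_0]+\alpha E[(\xi_0+\tilde z_0)\bar J_1].$$

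Given everything that precedes $a_1$, the mean of $\bar J_1$ is a function of $x_1$. By (3.1), the last term is therefore $E[\tilde z_1\bar J_1]$. It cancels against $E[\tilde z_0\bar J_0]$. ∎

**Theorem 2**

*(a) If $x_t$ determines $z_t$, then $\tilde C=C$.*

*(b) Fix the transition matrices, the policy and the state variable. Let the reward range over all $[0,1]$-valued functions of finitely many recent states and actions. Then*

$$\sup|\tilde C-C|=\tfrac12E|z_0-\tilde z_0|.$$

*In particular, $\tilde C=C$ for all these rewards only if $x_t$ determines $z_t$.*

Each reward in (b) defines a finite customer model once the recent history is added to $S$.

**Proof.** In case (a), $z_t$ solves (3.1), so $\tilde z_t=z_t$.

For (b), Lemma 1 gives $C-\tilde C=E[(z_0-\tilde z_0)r_0]$. Since $z_0-\tilde z_0$ has mean zero, the absolute value is at most $\frac12E|z_0-\tilde z_0|$. Equality holds for $r_0=\mathbf 1\{z_0>\tilde z_0\}$. By martingale convergence, this indicator is the $L^1$ limit of its conditional expectations given finitely many recent periods. ∎

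Let $J_{\lambda'}$ be the true profit-to-go vector of a policy $\lambda'$.

**Corollary 3** *Suppose that $x_t$ determines the variable $z_t$ of every segment. Then $\lambda$ is self-enforcing if and only if $\lambda'=\lambda$ satisfies the first order conditions for maximizing $p_\lambda^TJ_{\lambda'}$ over $[\varepsilon,1-\varepsilon]^n$.*

**Proof.** Differentiate $J_{\lambda'}=g_{\lambda'}+\alpha P_{\lambda'}J_{\lambda'}$ with respect to $\lambda'_c$ at $\lambda$, and multiply by $p_\lambda^T$. The derivative of $p_\lambda^TJ_{\lambda'}$ is $H\Delta_c$, which equals $H\tilde\Delta_c$ by Theorem 2. ∎

## 3.3 Other Decay Rates

### Notations

For the rest of the paper there is one segment. Put $\sigma^2=\lambda(1-\lambda)$ and $u_t=(a_t-\lambda)/\sigma$.

Let $R_j=E[r_0\mid a_{-1},\dots,a_{-j}]$. Let $F_j$ be the change in $R_j$ when $a_{-j}$ is switched from 0 to 1. It is a function of $a_{-1},\dots,a_{-j+1}$, and $R_j-R_{j-1}=\sigma u_{-j}F_j$. Define

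$$f_j=EF_j,\qquad M=\sum_{j\ge1}j\,\|F_j\|_\infty .$$

The customer has *fading memory* if $M<\infty$. This holds, for example, when $P_0$ and $P_1$ have positive entries, because then

$$F_j=p_\lambda^T(P_1-P_0)P_{a_{-j+1}}\cdots P_{a_{-1}}g_\lambda$$

decays geometrically. We will use the identities

$$E[r_0\mid a_{-1},a_{-2},\dots]=Er_0+\sigma\sum_{j\ge1}u_{-j}F_j,\qquad E[u_{-j}r_0]=\sigma f_j,\qquad C=\sum_{j\ge1}\alpha^jf_j.\tag{3.2}$$

In this section $x_t=(m_t^{\eta_1},\dots,m_t^{\eta_d})$, with distinct rates in $(0,1)$. Define

$$B(\zeta)=\prod_{i=1}^d\frac{\eta_i-\zeta}{1-\eta_i\zeta},\qquad b=B(0)=e^{-\theta},$$

and assume $\theta\le1$.

The real-valued state is the limit of increasingly fine lookup tables. Indeed, iterating (3.1) expresses $\tilde z$ as a geometrically convergent series of iterated conditional expectations. Each term converges in $L^2$ along any refining sequence of finite partitions that generates the Borel sets.

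Let $L$ be the orthogonal projection onto the *linear* span of the centered stocks at time 0. Put

$$\ell_0=Lu_{-1},\qquad \mu_0=E[u_{-1}\mid x_0],\qquad w=\sigma(z_0-Lz_0),$$

and let $\ell_t,\mu_t$ be the time shifts. Thus $\ell_0$ and $\mu_0$ are the linear and the unrestricted regressions of the last mailing on the stocks.

### Results

The first lemma concerns only linear regression. Its proof is in Appendix A.

**Lemma 4**

*(a) $E\ell_0^2=1-b^2$, $E\ell_0^3=O(\theta^2)$, $E\ell_0^4=O(\theta^2)$, and $\|\ell_1-\ell_0\|_2\le2\theta$. The first identity does not require $\theta\le1$.*

*(b) $\|w\|_4=O(|B(\alpha)|\sqrt H)$, and $E[wu_{-j}]=B(\alpha)\big(b\alpha^j+O(j\theta)\big)$ for $j\ge1$.*

Next we bound the mutual information between the stocks and recent mailings. Inequalities of this type between entropy and contraction rates are familiar in dimension theory; see Feng and Hu (2009) [5]. We give a direct proof.

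**Lemma 5** *$I(a_{-1},\dots,a_{-j};\,x_0)\le j\theta$.*

**Proof.** Let $D=\operatorname{diag}(\eta_1,\dots,\eta_d)$. Then $x_0$ is $D^jx_{-j}$ plus a function of the $j$ actions, and $x_{-j}$ is independent of these actions. Let $G$ be an independent standard Gaussian vector, let $\gamma>0$, and write $\mathsf h$ for differential entropy. By stationarity and $\det D=e^{-\theta}$,

$$\begin{aligned}I(a_{-1},\dots,a_{-j};\,x_0+\gamma G)&=\mathsf h(x_0+\gamma G)-\mathsf h(D^jx_{-j}+\gamma G)\\&=\mathsf h(x_0+\gamma G)-\mathsf h(x_0+\gamma D^{-j}G)+j\theta .\end{aligned}$$

The vector $D^{-j}G$ is distributed as $G$ plus an independent Gaussian vector. Adding independent noise does not decrease entropy, so the right side is at most $j\theta$. Now let $\gamma\to0$ and use lower semicontinuity of mutual information under weak convergence. ∎

The linear regression already accounts for about $\frac12(1-b^2)\approx\theta$ units of information about $a_{-1}$. This nearly exhausts the bound in Lemma 5 and leaves little room for a nonlinear part. The next proposition makes this precise.

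**Proposition 6** *$\|\mu_0-\ell_0\|_2=O(\theta)$.*

**Proof.** Let $\varphi(y)$ be the relative entropy of the Bernoulli law with mean $\lambda+\sigma y$ with respect to the one with mean $\lambda$. Lemma 5 with $j=1$ says that $E\varphi(\mu_0)\le\theta$. We have $\varphi(0)=\varphi'(0)=0$, $\varphi''(0)=1$, and $\varphi''\ge4\sigma^2$.

Choose a smooth function $\chi$ with values in $[0,1]$, equal to 1 near zero and supported in $[-\varepsilon,\varepsilon]$. Define $\psi$ on the whole line by

$$\psi(0)=\psi'(0)=0,\qquad \psi''=\chi\varphi''+(1-\chi)\,4\sigma^2 .$$

Then $\psi\le\varphi$ on the domain of $\varphi$, and $\psi''\ge4\sigma^2$ everywhere. The third and fourth derivatives of $\psi$ are $O(1)$.

Put $\nu=\|\mu_0-\ell_0\|_2$. Strong convexity gives

$$\theta\ \ge\ E\psi(\mu_0)\ \ge\ E\psi(\ell_0)+E[\psi'(\ell_0)(\mu_0-\ell_0)]+2\sigma^2\nu^2 .$$

By Taylor's theorem and Lemma 4(a),

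$$E\psi(\ell_0)=\tfrac12(1-e^{-2\theta})+O(\theta^2)=\theta+O(\theta^2).$$

Moreover, $\mu_0-\ell_0$ is orthogonal to $\ell_0$, and $|\psi'(y)-y|=O(y^2)$. The middle term is therefore $O(\|\ell_0\|_4^2\,\nu)=O(\theta\nu)$.

It follows that $2\sigma^2\nu^2=O(\theta^2+\theta\nu)$, and hence $\nu=O(\theta)$. ∎

The same conclusion extends to the fitted reward.

**Lemma 7** *If $M<\infty$, then*

$$\Big\|E[r_0\mid x_0]-Er_0-\sigma\Big(\sum_jf_j\Big)\ell_0\Big\|_{4/3}=O(M\theta).$$

**Proof.** We treat each term of the first identity in (3.2). Given $a_{-j+1},\dots,a_{-1}$, the vectors $x_0$ and $x_{-j+1}$ determine each other. These actions are independent of $(x_{-j+1},u_{-j})$. Conditioning on them first gives

$$E[u_{-j}F_j\mid x_0]=E[\mu_{-j+1}F_j\mid x_0].$$

By Proposition 6 and Lemma 4(a), $\|\mu_{-j+1}-\ell_0\|_2=O(j\theta)$. The right side is thus $\ell_0E[F_j\mid x_0]$, up to an $L^2$ error $O(j\theta\|F_j\|_\infty)$.

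Pinsker's inequality and Lemma 5 give

$$\|E[F_j\mid x_0]-f_j\|_2\le\|F_j\|_\infty\sqrt{2j\theta}.$$

Since $\|\ell_0\|_4=O(\sqrt\theta)$, Hölder's inequality lets us replace $\ell_0E[F_j\mid x_0]$ by $\ell_0f_j$, with an $L^{4/3}$ error $O(\sqrt j\,\theta\|F_j\|_\infty)$. Summing over $j$ proves the lemma. ∎

We can now compute the fitted carryover.

**Theorem 8** *Suppose that there is one segment, that $M<\infty$, and that the state consists of mailing stocks with distinct rates and $\theta\le1$. Then*

$$\tilde C=\big(1-B(0)B(\alpha)\big)\,C+O\big(M\,|B(\alpha)|\,\theta\sqrt H\big).$$

*The implied constant depends only on $\varepsilon$.*

**Proof.** Since $x_1$ is a function of $(x_0,a_0)$ and $a_0$ is independent of the past,

$$E[z_1\mid x_1]=\alpha E\big[E[z_0\mid x_0]+\xi_0\mid x_1\big].$$

Comparing with (3.1) shows that $\tilde z_0=E[z_0\mid x_0]$. As $Lz_0$ is a function of $x_0$, we get $\sigma(z_0-\tilde z_0)=w-E[w\mid x_0]$. By Lemma 1,

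$$\sigma(C-\tilde C)=E[wr_0]-E\big[w\,E[r_0\mid x_0]\big].$$

The variable $w$ is linear in the $u_{-j}$. Lemma 4(b) and (3.2) therefore give

$$E[wr_0]=\sigma\sum_jf_jE[wu_{-j}]=\sigma B(\alpha)\big(bC+O(M\theta)\big).$$

For the second term, note that $w$ is orthogonal to constants and to $\ell_0$. By Lemma 7 and Hölder's inequality, that term is $O(\|w\|_4M\theta)$. Lemma 4(b) completes the proof. ∎

**Corollary 9** *Fix a customer with $M<\infty$ and distinct numbers $\tau_1,\dots,\tau_d>0$. Let $\eta_i=e^{-\tau_ih}$ and $h\to0$. In both cases below, $C\to C_1:=\sum_jf_j$.*

*(a) If $\alpha=e^{-h}$, then*

$$\tilde C\to\Big(1-\prod_i\frac{1-\tau_i}{1+\tau_i}\Big)C_1 .$$

*(b) If $Hh\to\infty$ and $Hh^2\to0$, then $\tilde C\to2C_1$ for odd $d$, and $\tilde C\to0$ for even $d$.*

**Proof.** In both cases $\alpha\to1$, $b\to1$ and $\theta\sqrt H\to0$, while $|B(\alpha)|\le1$. The $i$th factor of $B(\alpha)$ tends to $(1-\tau_i)/(1+\tau_i)$ in (a) and to $-1$ in (b). ∎

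For one stock, the factor in Theorem 8 is $(1-\eta^2)/(1-\alpha\eta)$. The numerator, about $2(1-\eta)$, comes from regressing a recent mailing on the stock. The fitted model then lets this effect persist for $1/(1-\alpha\eta)$ discounted periods. For a patient firm the product is about two.

Theorem 2 leaves open whether some nonlinear function of other stocks could recover $m^\alpha_t$. A single stock with $\eta<1/2$ does so, because it encodes the whole mailing history. Slowly decaying stocks cannot.

**Corollary 10** *There is a constant $A$, depending only on $\varepsilon$, with the following property. If $\theta\le1$ and $1-\alpha>A\theta^2$, then the stocks give $\tilde C=C$ for every customer model if and only if some $\eta_i$ equals $\alpha$.*

**Proof.** Sufficiency is Theorem 2(a). Conversely, exactness implies that $x_0$ determines $m_0^\alpha$, by Theorem 2(b). If $\alpha$ is not among the rates, Lemma 4(a) applied to all $d+1$ stocks gives $E\mu_0^2\ge1-\alpha^2b^2$. Then

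$$\|\mu_0-\ell_0\|_2^2=E\mu_0^2-E\ell_0^2\ge b^2(1-\alpha^2)\ge e^{-2}(1-\alpha).$$

For large enough $A$ this contradicts Proposition 6. ∎

# Chapter 4. Effects of the Number of States

In practice the state must be discretized. We continue with one segment, and begin with bounds for an arbitrary summary of the mailing history.

**Proposition 11** *Let $x_t$ be any function of past mailings, and let $\delta=\|z_0-E[z_0\mid x_0]\|_2$. Then $|\tilde C-C|\le\frac12\delta\sqrt H$. If $M<\infty$, then also*

$$|\tilde C-C|\le M\min\{\alpha,\,2\sigma\delta\}.$$

**Proof.** Put $e_t=z_t-\tilde z_t$ and $\Pi=E[\,\cdot\mid x_1]$. By (3.1),

$$e_1=(I-\Pi)z_1+\alpha\Pi e_0 .$$

The two terms are orthogonal. As in the projection arguments of Tsitsiklis and Van Roy (1997) [12], stationarity gives

$$(1-\alpha^2)\|e_0\|_2^2+\alpha^2\|(I-\Pi)e_0\|_2^2=\delta^2.\tag{4.1}$$

Hence $\|e_0\|_2\le\delta\sqrt H$, and the first bound follows from Theorem 2(b).

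Now let $q_t=e_t-\alpha e_{t-1}$. It has the two expressions

$$q_1=(I-\Pi)(z_1-\alpha e_0)=\alpha(I-\Pi)(\tilde z_0+\xi_0).$$

The first, together with (4.1), gives $\|q_1\|_2\le2\delta$. The second gives

$$\|q_1\|_2^2=\alpha^2\big(\|\tilde z_0\|_2^2+\sigma^{-2}\big)-\|\tilde z_1\|_2^2\le\alpha^2/\sigma^2 .$$

By (3.2), $C-\tilde C=\sigma\sum_jE[e_0u_{-j}F_j]$. In the $j$th term substitute

$$e_0=\alpha^je_{-j}+\sum_{i=0}^{j-1}\alpha^iq_{-i}.$$

The variable $e_{-j}$ has mean zero and is independent of $u_{-j}F_j$, so it contributes nothing. The Cauchy–Schwarz inequality then gives $|C-\tilde C|\le\sigma M\|q_1\|_2$. ∎

Suppose that only the last mailing affects the reward, with $f_1\neq0$. Then $\alpha M=|C|$, so $0\le\tilde C/C\le2$ for *every* summary of the mailing history. For such a customer, the two limits in Corollary 9(b) are the worst possible.

The next proposition limits what any small model can report. A bound linear in the number of states is to be expected from perturbation theory for Markov chains (O'Cinneide 1993 [9]). Equation (3.1) gives a short proof with an explicit constant.

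**Proposition 12** *For every customer model and every state variable with $K$ values,*

$$|\tilde C|\le\frac{K-1}{4\sigma^2}.$$

**Proof.** The variable $\xi_0$ is independent of $\tilde z_0$ and has mean zero. Its two values, $1/\lambda$ and $-1/(1-\lambda)$, differ by $\sigma^{-2}$.

Suppose that two consecutive values in the support of $\tilde z_0$ differ by more than $\sigma^{-2}$. Then there is a point $y$ strictly between them such that adding $\xi_0$ never carries $\tilde z_0$ across $y$. If $y\ge0$, then (3.1) and Jensen's inequality give

$$E(\tilde z_1-y)^+\le E(\tilde z_1-\alpha y)^+\le\alpha E(\tilde z_0+\xi_0-y)^+=\alpha E(\tilde z_0-y)^+ .$$

By stationarity $E(\tilde z_0-y)^+=0$, although the support has a point above $y$. This is a contradiction. The case $y<0$ is symmetric.

Thus $\tilde z_0$ has mean zero and lies in an interval of length at most $(K-1)/\sigma^2$. Its mean absolute value is at most half that length. Lemma 1 gives $|\tilde C|\le\frac12E|\tilde z_0|$, which proves the claim. ∎

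Let $C_{\max}$ be the supremum of $|C|$ over all customer models. Theorem 2(b), applied to a constant state, gives $C_{\max}=\frac12E|z_0|$. The $L^2$ and $L^4$ norms of $z_0$ are comparable by (A.1) below, so its $L^1$ norm is comparable to both. Hence $C_{\max}=\Theta(\sqrt H)$ for $\alpha\ge1/2$.

**Theorem 13** *Suppose that there is one segment and $\alpha\ge1/2$. For every $K$, the range of $m^\alpha_t$ can be divided into $K$ intervals so that, for every customer model,*

$$|\tilde C-C|=O\Big(\frac{\sqrt H}{K}\min\{M,\sqrt H\}\Big).$$

*For fixed $\beta\in(0,1)$, the least number of states that guarantees $|\tilde C-C|\le\beta C_{\max}$ for all customer models is $\Theta(\sqrt H)$, with constants depending on $\beta$ and $\varepsilon$.*

**Proof.** Put $y=z_0/\|z_0\|_2$. Divide $(-\pi/2,\pi/2)$ into $K$ equal intervals, and let the state be the interval containing $\arctan y$. Let $\hat y$ be the point nearest zero in the closure of the corresponding interval of $y$. The mean value theorem gives

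$$|y-\hat y|\le\frac{\pi}{K}(1+y^2).$$

Since $Ey^4=O(1)$, we have $\delta=O(\sqrt H/K)$. Proposition 11 now gives the error bound, and shows that $O(\sqrt H/\beta)$ states suffice.

Conversely, apply Proposition 12 to customers whose carryover approaches $C_{\max}$. This forces $K-1\ge4\sigma^2(1-\beta)C_{\max}$. ∎

For comparison, let the state be the last $k$ mailings. Then $\tilde z_0=\sum_{j\le k}\alpha^j\xi_{-j}$ solves (3.1), so $z_0-\tilde z_0=\alpha^kz_{-k}$. The worst case error is exactly $\alpha^kC_{\max}$. The same guarantee therefore takes $2^{\Omega(H)}$ states.

# Chapter 5. Conclusions

A stock variable in a fitted Markov model determines how later rewards are credited to earlier mailings. The credit is correct when the stock decays at the discount factor. Other slowly decaying stocks produce a systematic error, and adding more of them can move the estimate between twice the true carryover and zero. The error persists with unlimited data, so a validation sample from the same policy does not remove it.

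The results have limits. They concern the advantage averaged over a segment, and hence small changes in its mailing rate. They do not show that the advantage is correct at each value of the stock, or that a self-enforcing policy is globally optimal. They do not address sampling error.

Theorem 8 covers one segment and mailing stocks only. The application in [11] has purchase variables as well, and we draw no conclusion about its numerical estimates. Two questions remain open: how purchase stocks change the factor, and whether the alternation in Corollary 9(b) persists for horizons beyond $\theta^{-2}$.

# Appendix A. Proof of Lemma 4

Identify the random variable $\sum_{k\ge0}v_ku_{-1-k}$ with the power series $v(\zeta)=\sum_kv_k\zeta^k$. This is an isometry onto the space $\mathcal H$ of real square summable series. By independence,

$$E\Big(\sum_kv_ku_{-1-k}\Big)^4\le(3+Eu_0^4)\Big(\sum_kv_k^2\Big)^2.\tag{A.1}$$

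The centered stock with rate $\eta$ is a multiple of $1/(1-\eta\zeta)$, and $\langle v,1/(1-\eta\zeta)\rangle=v(\eta)$. The orthogonal complement of the stocks thus consists of the series that vanish at every $\eta_i$. This is $B\mathcal H$.

Since $|B|=1$ on the unit circle, multiplication by $B$ is an isometry. In particular, the series $\zeta^kB$ form an orthonormal basis of $B\mathcal H$. For $0\le y<1$, comparing inner products with this basis gives

$$(I-L)\frac1{1-y\zeta}=\frac{B(y)B(\zeta)}{1-y\zeta}.\tag{A.2}$$

Write $B(\zeta)=\sum_kB_k\zeta^k$.

*Part (a).* Taking $y=0$ shows that $\ell_0$ corresponds to $1-bB$, and that $E\ell_0^2=1-b^2\le2\theta$. The fourth moment bound follows from (A.1).

Since $\langle\zeta^k,\zeta^kB\rangle=b$, we have $\|L\zeta^k\|^2\le1-b^2$. The $k$th coefficient of $\ell_0$ is $\langle L1,L\zeta^k\rangle$, so its absolute value is at most $1-b^2\le2\theta$. It follows that

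$$|E\ell_0^3|\le|Eu_0^3|\cdot2\theta\cdot E\ell_0^2=O(\theta^2).$$

It also follows that $|B_k|\le2\theta/b=O(\theta)$ for $k\ge1$.

Finally,

$$E[\ell_1\ell_0]=\langle1-bB,\ \zeta(1-bB)\rangle=-bB_1=b^2\sum_i(\eta_i^{-1}-\eta_i)\ge2\theta b^2 .$$

Therefore

$$\|\ell_1-\ell_0\|_2^2\le2\big(1-e^{-2\theta}(1+2\theta)\big)\le4\theta^2 .$$

*Part (b).* The variable $\sigma z_0$ corresponds to $\alpha/(1-\alpha\zeta)$. By (A.2), $w$ corresponds to $\alpha B(\alpha)B(\zeta)/(1-\alpha\zeta)$. Its $L^2$ norm is $\alpha|B(\alpha)|/\sqrt{1-\alpha^2}$, and (A.1) gives the $L^4$ bound. Its coefficient of $\zeta^{j-1}$ is

$$B(\alpha)\sum_{k=0}^{j-1}B_k\alpha^{j-k}=B(\alpha)\big(b\alpha^j+O(j\theta)\big).\qquad∎$$
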